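# Aggregation versus model selection in density estimation on the real line: the critical temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Orthogonal series estimators of a density can be averaged with exponential weights computed from the same sample. Model selection is the limit at temperature zero. We compare the two procedures at each individual density when both use the unbiased penalty. Consider the Hermite or Laguerre basis and densities bounded by $B$ in a Sobolev ellipsoid of order $s>1$. At any fixed temperature $T>0$, the regret of aggregation is at most $1-\gamma$ times that of model selection, plus $O(n^{-1}\log^2n)$, for every $0\le\gamma<T/(4B)$. On sufficiently large ellipsoids this threshold is exact, and the maximal regret drops at $T=4B$ from about $n^{-1+1/(4s+2)}$ to $O(n^{-1}\log n)$. The results come from a two-sided risk expansion for arbitrary finite families of subspaces under boundedness and variance conditions. In that generality the squared logarithm is unavoidable. In Gaussian regression with known variance, the same argument shows that the risk of exponential weighting is affine in the temperature, up to an explicit remainder.

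## 1 Introduction

Let $X_1,\dots,X_n$ be independent observations from a bounded density $f$ on $A=\mathbb R$ or $A=\mathbb R^+$, and let $\|\cdot\|$ be the norm of $L^2(A)$. Given finite dimensional subspaces $S_1,\dots,S_M$ with projection kernels $K_1,\dots,K_M$, the orthogonal series estimator
$$\widehat f_m:=\frac1n\sum_{i=1}^nK_m(X_i,\cdot)$$
is unbiased for the projection $f_m$ of $f$ onto $S_m$. In our main examples, $S_m$ is spanned by the first $m$ Hermite functions, case **[H]**, or Laguerre functions, case **[L]**. These estimators are studied by Comte and Genon-Catalot (2018) and Belomestny et al. (2019).

Brenner Miguel and Johannes (2020) replace the choice of one subspace by the average
$$\widehat f^{\,T}:=\sum_{m=1}^Mw_m^T\widehat f_m,\qquad w_m^T:=\frac{e^{r_m/T}}{\sum_le^{r_l/T}},\qquad r_m:=n\big(\|\widehat f_m\|^2-\widehat{\rm pen}_m\big).\tag{1.1}$$
The *temperature* $T$ is the inverse of their constant $\kappa$. At $T=0$ all weight is put on the first maximiser $\widehat m$ of $r_m$, which is model selection. They obtain the same risk bounds for both procedures, while their simulations favour aggregation. This leaves open whether the advantage is systematic, how large it is, and how it depends on $T$.

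We answer these questions for the penalty
$$\widehat{\rm pen}_m:=\frac2{n^2}\sum_{i=1}^nK_m(X_i,X_i).\tag{1.2}$$
It needs no calibration and makes the criterion unbiased for the risk, up to a common constant and $O(1/n)$. The larger penalties in the theory of Brenner Miguel and Johannes (2020) are not covered. Write
$$\mathcal R_T:=\mathbb E\|\widehat f^{\,T}-f\|^2,\qquad R_m:=\mathbb E\|\widehat f_m-f\|^2,\qquad\mathcal R^\circ:=\min_mR_m,$$
and call $\mathcal R_T-\mathcal R^\circ$ the *regret*. In cases [H] and [L], uniformly over densities bounded by $B$ in a Sobolev ellipsoid of order $s>1$, we prove
$$\mathcal R_T-\mathcal R^\circ\le(1-\gamma)(\mathcal R_0-\mathcal R^\circ)+C\,\frac{\log^2n}{n}\qquad\text{for }0\le\gamma<\frac T{4B}.\tag{1.3}$$

The choice $\gamma=0$ shows that aggregation at any fixed temperature is never worse than model selection by more than the remainder. An oracle inequality cannot give this, since it provides no lower bound for $\mathcal R_0$. For $T>4B$ one may take $\gamma>1$, so the aggregate beats the best single estimator whenever the regret of model selection is large compared with the remainder. For $\gamma>T/(4B)$ and a sufficiently large ellipsoid, (1.3) fails by a power of $n$.

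The closest earlier result is due to Leung and Barron (2006). For Gaussian regression and $T\ge4\sigma^2$, they derive an oracle inequality with leading constant one from Stein's identity. Dalalyan and Salmon (2012) and Chernousova et al. (2013) extend it, again at high temperature. For other weights in Gaussian regression, Bellec and Yang (2020) prove bounded regret for ordered smoothers, and Chen et al. (2023) show that stacking improves on selection among nested models. In density estimation, Rigollet and Tsybakov (2007) and Bellec (2017) aggregate fixed functions or split the sample. For a fixed dictionary in random design regression, exponential weights are suboptimal at low temperature (Lecué and Mendelson, 2013) and optimal in expectation at high temperature (Høgsgaard et al., 2026). We know of no comparison like (1.3) below the Leung–Barron temperature, even in the Gaussian model.

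The main idea is that the optimism of the criterion hardly depends on the temperature. It controls the spread of the weighted estimators, and this spread in turn controls its derivative in $T$. Averaging reduces the risk by exactly that spread.

Section 2 contains the general expansion and its Gaussian counterpart. Section 3 determines the critical temperature for the Hermite and Laguerre bases. Both sections give the main arguments, which are completed in Appendices B and C. Appendix A collects concentration inequalities and facts about the two bases.

## 2 Comparison with model selection

Let $P$ be the law of $X_1$ and $P_n$ the empirical measure. Put $\Phi_m(x):=K_m(x,x)$, $V_m:=P\Phi_m$ and $|g|_f^2:=Pg^2-(Pg)^2$. Then
$$r_m=\frac1n\sum_{i\ne j}K_m(X_i,X_j)-P_n\Phi_m,\qquad\mathbb Er_m=(n-1)\|f_m\|^2-V_m .$$
Hence $\widehat R_m:=\|f\|^2-r_m/n$ has mean $R_m+2\|f_m\|^2/n$. Following Tibshirani and Rosset (2019), we define the *excess optimism* of model selection,
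$$\Omega:=\mathcal R_0-\mathbb E\min_m\widehat R_m\ \ge\ \mathcal R_0-\mathcal R^\circ-2\|f\|_\infty/n.\tag{2.1}$$
We measure the spread of the weighted estimators in two ways:
$$\mathcal V_T:=\mathbb E\sum_mw^T_m\|\widehat f_m-\widehat f^{\,T}\|^2,\qquad\mathcal W_T:=\mathbb E\sum_mw^T_m|\widehat f_m-\widehat f^{\,T}|_f^2\ \le\ \|f\|_\infty\mathcal V_T .$$

**Risk expansion.** The subspaces need not be nested. Let $n\ge3$ and $\ell:=\log(Mn)$.

**Assumption A.** *There are $B,\Gamma>0$ and $\eta\in(0,\Gamma]$ such that, for all $m,l$,*
$$\|f\|_\infty\le B,\qquad\|f_m-f_l\|_\infty\le\eta,\qquad\|\Phi_m\|_\infty\le\eta^2n/\ell,\qquad|\Phi_m|_f^2\le\Gamma n.$$

Under this assumption, constants $C,C_0$ depend only on $B,\Gamma,T$. We set $\rho:=\ell^2(1+\eta\ell)/n$.

**Theorem 2.1.** *Let $T>0$ and let Assumption A hold. Then $\Omega\ge-C\ell/n$ and, with $\Delta:=C(\sqrt{\rho|\Omega|}+\rho)$,*
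$$|\mathcal R_0-\mathcal R_T-\mathcal V_T|\le\Delta,\qquad e^{-C_0\eta}\,\frac T4\,\Omega-\Delta\le\mathcal W_T\le e^{C_0\eta}\,\frac T4\,\Omega+\Delta .$$

We record the resulting risk bound before giving the proof.

**Corollary 2.2.** *Under the same assumptions, let $\gamma_0:=e^{-C_0\eta}T/(4B)$. For $0\le\gamma<\gamma_0$,*
$$\mathcal R_T-\mathcal R^\circ\le(1-\gamma)(\mathcal R_0-\mathcal R^\circ)+\frac{C\rho}{\gamma_0-\gamma}.$$
*In particular $\mathcal R_T\le\mathcal R_0+C\rho$.*

*Proof.* Theorem 2.1 and $\mathcal V_T\ge\mathcal W_T/B$ give $\mathcal R_T\le\mathcal R_0-\gamma\Omega-(\gamma_0-\gamma)|\Omega|+C(\sqrt{\rho|\Omega|}+\rho)$. Maximise the last two terms over $|\Omega|$ and apply (2.1). ∎

**Remark 2.3.** For histograms on a bounded interval with bin widths at least $n^{-1/2}$ and $\log M\le\sqrt n$, Assumption A holds for every density bounded by $B$, with $\eta=\Gamma=B\vee2$. The remainder is then of order $\ell^3/n$. If $\eta=O(1/\ell)$, as in Section 3, it is of order $\ell^2/n$ and $\gamma_0\to T/(4B)$.

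For the proof, let $\mathbb E_i$ denote integration over $X_i$ alone, and put
$$Y_m:=\sum_{i=1}^n(r_m-\mathbb E_ir_m),\qquad a(t):=\mathbb E\langle Y\rangle_t .$$
Here $\langle\cdot\rangle_t$, $\operatorname{Var}_t$ and $\operatorname{Cov}_t$ refer to the probability vector $w^t$. Note that $\mathbb EY_m=0$. The next lemma is proved in Appendix B.

**Lemma 2.4.** *Let Assumption A hold and put $t_0:=T\wedge(25n\ell)^{-1}$. Then $a\ge0$, and:*

*(i) $\big|n\mathcal R_t-n\mathbb E\min_m\widehat R_m-a(t)+n\mathcal V_t\big|\le C\ell$ for $0\le t\le T$;*

*(ii) $\mathbb E\operatorname{Var}_t(Y)\le C\big(\ell(t+\eta)a(t)+\ell^2\big)$ for $0<t\le T$;*

*(iii) $|a(t_0)-a(0)|\le C\big(\sqrt{\ell a(0)}+\ell\big)$;*

*(iv) $e^{-C_0\eta/2}\sqrt{Ta(T)/4}-C\le\sqrt{n\mathcal W_T}\le e^{C_0\eta/2}\sqrt{Ta(T)/4}+C$.*

*Proof of Theorem 2.1.* Let $H(t)\in[0,\log M]$ be the entropy of $w^t$. For any vector $z$, the standard identities for Gibbs measures read
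$$\frac d{dt}\langle z\rangle_t=-t^{-2}\operatorname{Cov}_t(r,z),\qquad H'(t)=t^{-3}\operatorname{Var}_t(r).$$
The Cauchy–Schwarz inequality therefore gives, for $0<t_1\le t_2$,
$$|\langle z\rangle_{t_2}-\langle z\rangle_{t_1}|^2\le\log M\int_{t_1}^{t_2}\operatorname{Var}_t(z)\,\frac{dt}t.\tag{2.2}$$
Let $\bar a$ be the supremum of $a$ over $\{0\}\cup[t_0,T]$, which is finite. Take $z=Y$, and use (ii) and $\log(T/t_0)\le C\ell$. For $t\in[t_0,T]$ this yields
$$|a(t)-a(t_0)|^2\le C\ell\big(\ell(T+\eta\ell)\bar a+\ell^3\big).$$
Together with (iii), we get $|a(t)-a(0)|\le C(\sqrt{n\rho\,\bar a}+n\rho)$. Taking the supremum over $t$ gives $\bar a\le2a(0)+Cn\rho$, and hence
$$|a(T)-a(0)|\le C\big(\sqrt{n\rho\,a(0)}+n\rho\big).\tag{2.3}$$

By (i) at $t=0$, we have $|n\Omega-a(0)|\le C\ell$, so $\Omega\ge-C\ell/n$. Subtracting (i) at $t=T$ from (i) at $t=0$ and using (2.3) proves the bound for $\mathcal R_0-\mathcal R_T-\mathcal V_T$. Squaring (iv) and using (2.3) proves the bounds for $\mathcal W_T$. ∎

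**Order of the remainder.** If $\gamma_0>1$, then (iv) gives $a(T)\le n\mathcal V_T+C/(\gamma_0-1)$. With (i) and $a(0)\ge0$, we obtain the analogue of the Leung–Barron bound,
$$\mathcal R_T\le\min(\mathcal R_0,\mathcal R^\circ)+\frac Cn\Big(\ell+\frac1{\gamma_0-1}\Big).\tag{2.4}$$
Below the temperature $4B$, a second logarithm is necessary for general families.

**Proposition 2.5.** *Let $0<T<4B$. There is $c>0$ such that, for all large $n$, some density and some family of at most $n^2$ subspaces satisfy Assumption A with $\Gamma=1$ and $\eta=n^{-1/3}$, and*
$$\mathcal R_T\ge\mathcal R_0+c\,n^{-1}\log^2n.$$

**Gaussian regression.** With homogeneous noise, the two measures of spread coincide. Observe $Z=\mu+\xi$ with $\xi\sim\mathcal N(0,I_n)$. Given orthogonal projections $\Pi_1,\dots,\Pi_M$, use the weights (1.1) with $r_m:=\|\Pi_mZ\|^2-2\operatorname{tr}\Pi_m$. Put
$$\mathcal R_T:=\mathbb E\Big\|\sum_mw^T_m\Pi_mZ-\mu\Big\|^2,\qquad\Omega:=\mathcal R_0-\mathbb E\min_m(\|\mu\|^2-r_m).$$

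**Theorem 2.6.** *In this model, let $\ell:=\log\big(M(n+\|\mu\|^2+2)\big)$. For every $\mu$, every family of projections and every $T>0$, we have $\Omega\ge0$ and*
$$\Big|\mathcal R_T-\mathcal R_0+\frac T4\,\Omega\Big|\le C\big(\ell\sqrt\Omega+\ell^2\big),$$
*where $C$ depends only on $T$.*

The value $T=2$ gives the Akaike weights of Buckland et al. (1997). Their risk thus never exceeds that of AIC selection by more than $C\ell^2$. When $\Omega/\ell^2\to\infty$, they gain asymptotically exactly half of its excess optimism. Proposition 2.5 and Theorem 2.6 are proved in Appendix B.

## 3 The Hermite and Laguerre bases

Let $(\varphi_j)_{j\ge0}$ be the Hermite functions in case [H], and let $\varphi_j(x)=\sqrt2L_j(2x)e^{-x}$ in case [L]. We aggregate over $S_k:=\operatorname{span}(\varphi_0,\dots,\varphi_{k-1})$, $1\le k\le M_n$, where
$$n^{2/3}\le M_n\le n^2/(\log n)^5 .$$
Write $\theta_j:=\langle f,\varphi_j\rangle$. Let $\mathcal F=\mathcal F(s,L,B)$ be the set of densities with $\sum_jj^s\theta_j^2\le L$ and $\|f\|_\infty\le B$. No moment condition is imposed. Put $N:=n^{1/(2s+1)}$, so that $N/n$ is the rate obtained by Brenner Miguel and Johannes (2020). Constants in this section do not depend on $n$ or on $f\in\mathcal F$.

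**Maximal regret bounds.**

**Theorem 3.1.** *In case [H] or [L], let $s>1$, $B,T>0$ and $\gamma\ge0$. Define*
$$\mathcal D_n:=\sup_{f\in\mathcal F(s,L,B)}\big\{\mathcal R_T-\mathcal R^\circ-(1-\gamma)(\mathcal R_0-\mathcal R^\circ)\big\}.$$

*(i) If $\gamma<T/(4B)$, then for every $L$ and all large $n$, $\ \mathcal D_n\le Cn^{-1}\log^2n$.*

*(ii) If $\gamma>T/(4B)$, then there are $L_0,c>0$ such that, for $L\ge L_0$ and all large $n$, $\ \mathcal D_n\ge c\,n^{-1+1/(4s+2)}$.*

**Corollary 3.2.** *Let $s>1$ and let $n$ be large. If $T>4B$, then*
$$\sup_{\mathcal F}(\mathcal R_T-\mathcal R^\circ)\le Cn^{-1}\log n .$$
*If $0\le T<4B$ and $L$ is sufficiently large, then*
$$c\,n^{-1+1/(4s+2)}\le\sup_{\mathcal F}(\mathcal R_T-\mathcal R^\circ)\le C\sqrt{\log n}\;n^{-1+1/(4s+2)}.$$

**Remark 3.3.** A temperature below $4B$ thus removes a fixed fraction of the regret, but leaves the exponent of the maximal regret unchanged. The boundary cases $\gamma=T/(4B)$ and $T=4B$ remain open. We also do not claim that $\log^2n$ is optimal for these two nested families.

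The proofs rest on two lemmas from Appendix C. The first discards the dimensions that receive almost no weight. The second provides densities for which (2.1) and the bound $\mathcal W_T\le B\mathcal V_T$ are both almost equalities.

**Lemma 3.4.** *Let $s>1$, $f\in\mathcal F$ and $b_k:=\|f-f_k\|^2+V_k/n$. For large $n$, the subfamily $\mathcal K:=\{k\le M_n:b_k\le n^{-2/3}\}$ satisfies Assumption A with a fixed $\Gamma$ and $\eta=n^{-c}$ for some $c>0$. Passing to $\mathcal K$ leaves $\mathcal R^\circ$ unchanged and changes each of $\mathcal R_0,\mathcal R_T,\Omega,\mathcal V_T,\mathcal W_T$ by at most $C/n$. Moreover $n\Omega\le C\sqrt{N\log n}$.*

**Lemma 3.5.** *Let $s>1$, $B,T>0$ and $\varepsilon\in(0,1)$. There are $L_0,c>0$ such that, for all large $n$, some $f\in\mathcal F(s,L_0,B)$ satisfies*
$$n\Omega\ge c\sqrt N,\qquad\mathcal R_0-\mathcal R^\circ\ge(1-\varepsilon)\Omega,\qquad\mathcal V_T\le\frac{\mathcal W_T}{(1-\varepsilon)B}+\frac{CN^{1/4}}n .$$

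*Proof of Theorem 3.1.* For the family $\mathcal K$ we have $\rho\le Cn^{-1}\log^2n$ and $\gamma_0\to T/(4B)$, uniformly over $\mathcal F$. So (i) follows from Corollary 2.2.

For (ii), take the densities of Lemma 3.5. Then $\rho=o(\Omega)$, and Theorem 2.1 gives
$$\mathcal R_0-\mathcal R_T\le\Big(\frac T{4(1-\varepsilon)B}+o(1)\Big)\Omega .$$
Consequently
$$\mathcal D_n\ge\gamma(\mathcal R_0-\mathcal R^\circ)-(\mathcal R_0-\mathcal R_T)\ge\Big(\gamma(1-\varepsilon)-\frac T{4(1-\varepsilon)B}-o(1)\Big)\Omega .$$
The bracket has a positive limit if $\varepsilon$ is small, and $\Omega\ge c\sqrt N/n$. ∎

*Proof of Corollary 3.2.* The first claim is (2.4) applied to $\mathcal K$. For $0<T<4B$, the lower bound is (ii) with $\gamma=1$. It carries over to $T=0$ by (i) with $\gamma=0$. The upper bound follows from (i) with $\gamma=0$, from (2.1) and from the last assertion of Lemma 3.4. ∎

## Appendix

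### A Preliminaries

**Concentration inequalities.** Let $x\ge1$. We use three known results.

**(B)** Bernstein's inequality: with probability at least $1-2e^{-x}$,
$$|(P_n-P)g|\le|g|_f\sqrt{2x/n}+\|g\|_\infty x/n .$$

**(T)** Let $\Xi$ be a finite sum of independent centred vectors $\xi_i$ in a separable Hilbert space. Suppose $\|\xi_i\|\le U$ and $\mathbb E\langle\Xi,e\rangle^2\le\sigma^2$ for all unit vectors $e$. Talagrand's inequality (Massart, 2000, Theorem 4) states that, for $\varepsilon\in(0,1)$ and with probability at least $1-2e^{-x}$,
$$\big|\|\Xi\|-\mathbb E\|\Xi\|\big|\le\varepsilon\mathbb E\|\Xi\|+C_\varepsilon(\sigma\sqrt x+Ux).$$
Integrating this bound allows us to replace $\mathbb E\|\Xi\|$ by $(\mathbb E\|\Xi\|^2)^{1/2}$. For a fixed vector $u$, we also apply Bernstein's inequality to $\langle u,\Xi\rangle$. Thus, with probability at least $1-4e^{-x}$,
$$\big|\|u+\Xi\|^2-\mathbb E\|u+\Xi\|^2\big|\le\varepsilon\,\mathbb E\|u+\Xi\|^2+C_\varepsilon(\sigma^2x+U^2x^2).$$

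**(U)** Let $G$ be a bounded symmetric kernel with $PG(y,\cdot)=0$ for all $y$, and let $\|G\|_{\rm op}$ be its operator norm on $L^2(P)$. With probability at least $1-Ce^{-x}$,
$$\Big|\sum_{i\ne j}G(X_i,X_j)\Big|\le C\Big(n\|G\|_{L^2(P^2)}\sqrt x+n\|G\|_{\rm op}x+\sqrt n\sup_y\|G(y,\cdot)\|_{L^2(P)}x^{3/2}+\|G\|_\infty x^2\Big),$$
where $C$ is numerical (Giné et al., 2000; Houdré and Reynaud-Bouret, 2003).

A statement holds *with overwhelming probability* (w.o.p.) if it holds for all its indices simultaneously outside an event of probability at most $Ce^{-20\ell}$. In the density model, every variable that we integrate over such an event is $O(n^6)$. These events therefore contribute $O(n^{-10})$ to expectations, and we absorb this without comment.

Define
$$D_{ml}:=\sqrt n\|\widehat f_m-\widehat f_l\|,\quad Q_{ml}:=\sqrt n\,|\widehat f_m-\widehat f_l|_f,\quad d^2_{ml}:=\mathbb ED^2_{ml},\quad q^2_{ml}:=\mathbb EQ_{ml}^2\le Bd^2_{ml}.$$
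Then $n\mathcal V_t=\frac12\mathbb E\sum_{m,l}w^t_mw^t_lD_{ml}^2$, and likewise for $n\mathcal W_t$ with $Q_{ml}$.

As a function of $X_i$, the score $r_m$ equals $h_m^i(X_i)$ plus a term free of $X_i$, where
$$h^i_m:=\frac2n\sum_{j\ne i}K_m(X_j,\cdot)-\frac{\Phi_m}n .$$
Let $X',X''$ be two further independent observations.

**Lemma A.1.** *Under Assumption A, for each fixed $\varepsilon\in(0,1)$, w.o.p.:*

*(a) $|Q_{ml}^2-q_{ml}^2|\le\varepsilon q_{ml}^2+C_\varepsilon\ell$ and $|D_{ml}^2-d_{ml}^2|\le\varepsilon d_{ml}^2+C_\varepsilon\ell$;*

*(b) $|Y_m-Y_l|+|r_m-r_l-\mathbb E(r_m-r_l)|\le C\big(\sqrt\ell\,(q_{ml}\wedge Q_{ml})+\ell\big)$;*

*(c) $\big|n\|\widehat f_m-f\|^2-n\widehat R_m-Y_m\big|\le C\sqrt\ell$;*

*(d) $|h^i_m(x)-h^i_l(x)|\le C\eta$ for $x\in\{X_i,X',X''\}$.*

*Moreover, $Q^i_{ml}:=\frac{\sqrt n}2|h^i_m-h^i_l|_f$ always satisfies*

*(e) $|Q^i_{ml}-Q_{ml}|\le C$.*

*Proof.* We use (B), (T) and (U) with $x=25\ell$ and a union bound. Fix $m,l$ and put
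$$K:=K_m-K_l,\quad u:=f_m-f_l-P(f_m-f_l),\quad\bar K(x,y):=K(x,y)-u(x)-u(y)-P(f_m-f_l).$$
The kernel $\bar K$ is centred in each variable. A difference of two orthogonal projections has norm at most one, and $\|K_m(x,\cdot)\|^2=\Phi_m(x)$. Hence
$$\|\bar K\|_{\rm op}\le B,\qquad\|\bar K\|_\infty+\sup_y\|\bar K(y,\cdot)\|^2_{L^2(P)}\le C\eta^2n/\ell,\tag{A.1}$$
and the same bounds hold for $K$.

(a) We have $Q_{ml}=\|\sqrt n\,u+n^{-1/2}\sum_i\bar K(X_i,\cdot)\|_{L^2(P)}$, so
$$q_{ml}^2=n|u|_f^2+\|\bar K\|^2_{L^2(P^2)}.\tag{A.2}$$
Apply (T) with $\sigma^2=B^2$ and $U^2=C/\ell$. For $D_{ml}$, apply it in $L^2(A)$ with $\sigma^2=B$.

(b) Put
$$U_0:=(P_n-P)(\Phi_m-\Phi_l),\qquad U_1:=\frac{n-1}n\sum_iu(X_i),\qquad U_2:=\frac1n\sum_{i\ne j}\bar K(X_i,X_j).$$
Hoeffding's decomposition reads
$$r_m-r_l-\mathbb E(r_m-r_l)=2U_1+U_2-U_0,\qquad Y_m-Y_l=2U_1+2U_2-U_0.\tag{A.3}$$
By (B), (U), (A.1) and (A.2), each of $U_0,U_1,U_2$ is bounded in modulus by $C(q_{ml}\sqrt\ell+\ell)$. By (a), $q_{ml}\le2Q_{ml}+C\sqrt\ell$.

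(c) From the definition,
$$Y_m=\frac2n\sum_{i\ne j}K_m(X_i,X_j)-2(n-1)P_nf_m-(P_n-P)\Phi_m .$$
Expanding the loss shows that the expression in (c) equals $(P_n-P)\Phi_m-2P_nf_m$. Now use (B), together with $0\le Pf_m\le B$, $|f_m|_f\le B$ and $\|f_m\|^2_\infty\le B\|\Phi_m\|_\infty$.

(d) The point $x$ is independent of $(X_j)_{j\ne i}$. Given $x$, the variables $K(X_j,x)$ have mean at most $\eta$ in modulus. Apply (B) and (A.1).

(e) We have $\frac12(h^i_m-h^i_l)=\widehat f_m-\widehat f_l-K(X_i,\cdot)/n-(\Phi_m-\Phi_l)/(2n)$. The last two terms have seminorm at most $C/\sqrt n$. ∎

**The two bases.** Both satisfy $|\varphi_j|\le\sqrt2$ and $\mathcal H\varphi_j=(2j+1)\varphi_j$, where $\mathcal Hg=-g''+x^2g$ in case [H] and $\mathcal Hg=-(xg')'+xg$ in case [L].

Put $\tau(x)=x$ and $\alpha_j=j\pi/2$ in case [H]. Put $\tau(x)=2\sqrt x$ and $\alpha_j=\pi/4$ in case [L]. By Szegő (1975, Section 8.22), uniformly on compact subsets of the interior of $A$,
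$$\varphi_j(x)=\pi^{-1/2}(2/j)^{1/4}\sqrt{\tau'(x)}\cos\big(\sqrt{2j}\,\tau(x)-\alpha_j\big)+O(j^{-3/4}).\tag{A.4}$$
Multiply two such formulas, sum over $j<k$ and compare sums with integrals. The terms oscillating in $\tau(x)+\tau(y)$ contribute $O(\log k)$: they alternate in case [H], and $\tau(x)+\tau(y)$ stays away from zero in case [L]. Thus, on the same sets,
$$K_k(x,y)=\sqrt{\tau'(x)\tau'(y)}\;\frac{\sin\big(\sqrt{2k}\,(\tau(x)-\tau(y))\big)}{\pi(\tau(x)-\tau(y))}+O(\log k).\tag{A.5}$$

**Lemma A.2.** *For $s>1$, uniformly over $\mathcal F$, we have $c\sqrt k-C\le V_k\le C\sqrt k$.*

*Proof.* A unit vector $g\in S_k$ satisfies $\int(g'/\tau')^2\le\langle\mathcal Hg,g\rangle\le2k$. Hence
$$g(x)^2\le2\int_x^\infty|gg'|\le\sqrt{8k}\,\tau'(x).$$
So $\Phi_k\le\sqrt{8k}\,\tau'$, and $P\tau'\le2B+1$ gives the upper bound.

By (A.5) and $f\le B$, the lower bound follows once $\mathcal F$ is tight. In case [H], use $\int x^2f^2\le\sum_j(2j+1)\theta_j^2\le2L+B$ and the Cauchy–Schwarz inequality. In case [L], for $z\in(0,1]$,
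$$\int e^{-zx}f(x)\,dx=\sqrt2\sum_j\theta_j\frac{(z-1)^j}{(z+1)^{j+1}}.$$
Since $\sum_j|\theta_j|$ converges uniformly over $\mathcal F$, these Laplace transforms tend to one uniformly as $z\to0$. This implies tightness. ∎

### B Proofs of Section 2

*Proof of Lemma 2.4.* For (i), use
$$\|\widehat f^{\,t}-f\|^2=\sum_mw^t_m\|\widehat f_m-f\|^2-\sum_mw_m^t\|\widehat f_m-\widehat f^{\,t}\|^2,$$
together with Lemma A.1(c) and $0\le\max_mr_m-\langle r\rangle_t\le t\log M$.

For the other parts, let $r^i_m$ be the score after $X_i$ is replaced by $X'$, and put
$$\delta^i_m:=r^i_m-r_m=h^i_m(X')-h^i_m(X_i).$$
With $\mathbb E'$ denoting integration over $X'$, we have
$$Y_m=-\sum_i\mathbb E'\delta^i_m,\qquad n\,\mathbb E'(\delta^i_m-\delta^i_l)^2\ge4(Q^i_{ml})^2\ge2Q_{ml}^2-C.\tag{B.1}$$
By Lemma A.1(d), w.o.p. $|\delta^i_m-\delta^i_l|\le\beta:=C\eta$.

Fix $t>0$ and write $\delta=\delta^1$. For $v\in[0,1]$, let $p^v$ be the probability vector proportional to $w^t_me^{v\delta_m/t}$. By (B.1) and symmetry, $a(t)=-n\mathbb E\sum_mp^0_m\delta_m$. Exchanging $X_1$ and $X'$ gives $a(t)=n\mathbb E\sum_mp^1_m\delta_m$. Averaging the two expressions,
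$$a(t)=\frac n2\,\mathbb E\sum_m(p^1_m-p^0_m)\delta_m=\frac n{2t}\,\mathbb E\int_0^1\operatorname{Var}_{p^v}(\delta)\,dv\ \ge0.\tag{B.2}$$
This substitute for Stein's identity is related to the formula of Aminian et al. (2021) for the generalisation error of Gibbs measures.

We use the following fact twice. If $\log(p_m/p'_m)$ has oscillation at most $b$ in $m$, then $e^{-b}\le p_m/p'_m\le e^b$. Variances under $p$ and $p'$ then agree within the factor $e^{b}$.

(ii) W.o.p.,
$$\frac1t\int_0^1\operatorname{Var}_{p^v}(\delta)\,dv\ge\operatorname{Var}_t(\delta)\,\frac1t\int_0^1e^{-v\beta/t}dv\ge\frac{\operatorname{Var}_t(\delta)}{t+\beta}.$$
Hence (B.1) and (B.2) give $n\mathcal W_t\le(t+\beta)a(t)+C$. Lemma A.1(b) gives $\mathbb E\operatorname{Var}_t(Y)\le C(\ell\,n\mathcal W_t+\ell^2)$, and (ii) follows.

(iv) Take $t=T$, and let $p''$ be the weights after $X_1$ is replaced by $X''$. By Lemma A.1(d), w.o.p. the oscillation of $\log(p^v/p'')$ is at most $C_0\eta$ for all $v$. Integrating first over $X_1$ and $X'$, we find
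$$n\,\mathbb E\operatorname{Var}_{p''}(\delta)=8\widetilde W,\qquad\widetilde W:=\tfrac12\,\mathbb E\sum_{m,l}w^T_mw^T_l(Q^1_{ml})^2 .$$
So (B.2) yields
$$e^{-C_0\eta}Ta(T)/4-C\le\widetilde W\le e^{C_0\eta}Ta(T)/4+C.$$
By Lemma A.1(e), $|\widetilde W^{1/2}-(n\mathcal W_T)^{1/2}|\le C$. This proves (iv).

(iii) Since $\max_mr^i_m$ and $\max_mr_m$ have the same law,
$$a(0)=\sum_i\mathbb E\big(\max_mr^i_m-r^i_{\widehat m}\big)\ge0.\tag{B.3}$$
Let $\mathcal N:=\{m:r_m\ge r_{\widehat m}-1/n\}$. Choose $l\in\mathcal N$ maximising $Q_{l\widehat m}$, and call the maximum $Q_*$. Put $e_i:=\delta^i_l-\delta^i_{\widehat m}$.

The $i$-th bracket in (B.3) is at least $(e_i)_+-1/n$, and $\sum_i\mathbb E'e_i=Y_{\widehat m}-Y_l$. Using $|e_i|=2(e_i)_+-e_i$ and Lemma A.1(b), we obtain
$$\sum_i\mathbb E|e_i|\le2a(0)+C(\sqrt\ell\,\mathbb EQ_*+\ell).$$
On the other hand, (B.1) gives
$$2\mathbb EQ_*^2\le\sum_i\mathbb Ee_i^2+C\le\beta\sum_i\mathbb E|e_i|+C.$$
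Therefore $\mathbb EQ_*^2\le C(a(0)+\ell)$. At temperature $t_0$, the total weight outside $\mathcal N$ is at most $Me^{-25\ell}$. Lemma A.1(b) then gives $|a(t_0)-a(0)|\le C(\sqrt\ell\,\mathbb EQ_*+\ell)$, which proves (iii). ∎

*Proof of Proposition 2.5.* **Construction.** Fix $b$ with $T/4<b<B$. Let $J:=\lfloor n^{1/4}\rfloor$, and let $y$ be the upper $1/J$ quantile of the standard normal law, so that $y^2\sim\frac12\log n$. We will choose a large constant $x$ and then a small constant $\varepsilon$. Put $\mu:=\varepsilon y^3$ and $\Lambda:=2b\mu y\asymp\log^2n$. Let $\lambda$ range over the interval
$$\mathcal I:=b(\mu+y)^2+\frac{2b\mu}y\,[x,2x].$$

Take disjoint intervals $I$ and $I_0$ of lengths $1/(2b)$ and $n/(4\lambda)$. Let $\epsilon_1,\dots,\epsilon_J$ be Rademacher functions on $I$, and define
$$f:=b\,\mathbf 1_I\prod_{j\le J}\big(1+\mu\sqrt{2/n}\;\epsilon_j\big)+\frac{\mathbf 1_{I_0}}{2|I_0|},\qquad\psi_j:=\sqrt{2b}\,\epsilon_j,\qquad\psi_0:=\frac{\mathbf 1_{I_0}}{\sqrt{|I_0|}}.$$
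The family consists of $\operatorname{span}(\psi_0)$ and $n$ copies of each $\operatorname{span}(\psi_j)$. The copies can be made distinct by adjoining indicators of unit intervals on which $f$ vanishes, which changes neither estimators nor scores. Assumption A holds for large $n$.

**Scores and losses.** Define $G_j$ by $\sqrt nP_n\psi_j=\sqrt b(\mu+G_j)$, and let $n_0$ be the number of observations in $I_0$. By (B), w.o.p. $G_j=O(\sqrt\ell)$ and $n_0=n/2+O(\sqrt{n\ell})$. Consequently, w.o.p.,
$$r_j=b(\mu+G_j)^2+O(1),\qquad r_0=4\lambda n_0(n_0-2)/n^2=\lambda+o(1),$$
$$n\|\widehat f_j-f\|^2-n\|\widehat f_0-f\|^2=\lambda-b\mu^2+bG_j^2+o(1)=(1+o(1))\Lambda .\tag{B.4}$$

Given $n_0$, the $G_j$ are independent. For $n_0$ in the above range, the Berry–Esseen theorem puts their distribution function within $o(1/J)$ of the standard normal one. So $y(\max_jG_j-y)$ converges in law to the Gumbel distribution.

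Given $\delta>0$, choose $x$ so large that $|\max_jG_j-y|\le x/(2y)$ with probability at least $1-\delta$. On this event, w.o.p.,
$$0<r_0-\max_{j\ge1}r_j\le6bx\varepsilon y^2\le\tfrac T2\log n$$
if $\varepsilon$ is small. Model selection then picks model $0$, whereas the $n$ copies force $w_0^T\le n^{-1/2}$. By (B.4),
$$n(\mathcal R_T+\mathcal V_T-\mathcal R_0)\ge(1-2\delta-o(1))\Lambda.\tag{B.5}$$

**The spread.** The nonnegative variable $\max_mr_m-r_0$ is $o(\Lambda)$ in probability and $O(\Lambda)$ w.o.p. Thus Lemma A.1(c) and (B.4) give
$$a(T)=\mathbb E(\langle Y\rangle_T-Y_0)\le(1+o(1))\Lambda .$$
For $j,k\ge1$ we have w.o.p. $D_{jk}^2\le(1+o(1))Q_{jk}^2/b$ and $D_{j0}^2\le3b\mu^2$. By Lemma 2.4(iv),
$$n\mathcal V_T\le\Big(\frac T{4b}+o(1)\Big)\Lambda+3b\mu^2\,\mathbb E\,w^T_0(1-w^T_0).$$

The joint law of $n_0$ and $(r_j)_{j\ge1}$ does not depend on $\lambda$, and $w^T_0(1-w^T_0)=T\,\partial w^T_0/\partial r_0$. Therefore $\int_{\mathcal I}\mathbb E\,w^T_0(1-w^T_0)\,d\lambda\le3T$. For some $\lambda\in\mathcal I$, the last term of the display is thus at most $9T\Lambda/(4bx)$. Since $T<4b$, the claim follows from (B.5) when $\delta$ is small and $x$ is large. ∎

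*Proof of Theorem 2.6.* Put $Y_m:=2\langle\xi,\Pi_mZ\rangle-2\operatorname{tr}\Pi_m$ and $D_{ml}:=\|(\Pi_m-\Pi_l)Z\|$. Define $a(t)$ and $\mathcal V_t$ as before. The loss of the $m$-th estimator is $\mathsf L_m=\|\mu\|^2-r_m+Y_m$, so $a(0)=\Omega$.

Gaussian integration by parts, as in Leung and Barron (2006), gives
$$a(t)=2\,\mathbb E\sum_m\langle\nabla w^t_m,\Pi_mZ\rangle=4\mathcal V_t/t.\tag{B.6}$$
Distinct projections almost surely have distinct scores. Hence $\Omega=\lim_{t\to0}a(t)\ge0$. Moreover,
$$\big|\mathcal R_T-\mathcal R_0+\Omega-(1-T/4)a(T)\big|\le T\log M .$$
It remains to prove (2.3) with $\ell^2$ in place of $n\rho$. Its derivation used only parts (ii) and (iii) of Lemma 2.4 and the bound $\log(T/t_0)\le C\ell$. We check these two parts with $\eta=0$ and $t_0:=T\wedge e^{-3\ell}$.

Let $G:=\Pi_m-\Pi_l$ and $d^2:=\mathbb ED^2_{ml}=\|G\mu\|^2+\operatorname{tr}G^2$. The standard tail bounds for Gaussian linear and quadratic forms give $|Y_m-Y_l|\le C(d\sqrt\ell+\ell)$ w.o.p. Since $D_{ml}$ is $1$-Lipschitz in $\xi$, also $d\le D_{ml}+C\sqrt\ell$ w.o.p. The exceptional event is negligible because $\mathbb E\max_mY_m^4\le Ce^{4\ell}$. Hence $\mathbb E\operatorname{Var}_t(Y)\le C(\ell\mathcal V_t+\ell^2)$, and (B.6) gives (ii).

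For (iii), note that $|\mathsf L_m-\mathsf L_l|\le2(\|Z\|+\|\mu\|)D_{ml}$ and $a\le Ce^\ell$. Apply (2.2) to $z=\mathsf L$ on $(0,t_0]$, followed by the Cauchy–Schwarz inequality and (B.6):
$$|a(t_0)-a(0)|\le t_0\log M+C\Big(\ell e^\ell\int_0^{t_0}a(t)\,dt\Big)^{1/2}\le C.\qquad∎$$

### C Proofs of Section 3

Throughout this appendix $\ell\asymp\log n$. Since $s>1$, we have $N=o(n^{1/3})$.

*Proof of Lemma 3.4.* We have $\Phi_k\le2k$, $\|f-f_k\|_\infty\le C$ and
$$\widehat R_k+2(P_n-P)f=\|f-f_k\|^2+2(P_n-P)(f-f_k)-\|\widehat f_k-f_k\|^2+\tfrac2nP_n\Phi_k .$$
Apply (B) to $f-f_k$ and to $\Phi_k$, whose variance is at most $2kV_k$. Apply (T) to $\sqrt n(\widehat f_k-f_k)$ with $\sigma^2=B$ and $U^2=8k/n$. By Lemma A.2 and the upper bound on $M_n$, we have $k\ell^2/n=o(1)(V_k+1)$ uniformly in $k$. Hence, w.o.p.,
$$|\widehat R_k+2(P_n-P)f-b_k|\le b_k/4+C\ell/n.\tag{C.1}$$

For $k^*:=\lceil N^2\rceil$ we have $b_{k^*}\le CN/n=o(n^{-2/3})$. So w.o.p. $r_{k^*}-r_k\ge n^{1/3}/2$ for all $k\notin\mathcal K$. These dimensions are not selected, and their total weight is at most $M_ne^{-n^{1/3}/(2T)}$. Together with $|R_k-b_k|\le B/n$, this proves the assertions about passing to $\mathcal K$.

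For $k\in\mathcal K$, Lemma A.2 gives $k\le Cn^{2/3}$. Thus $\|\Phi_k\|_\infty\le Cn^{2/3}$ and $|\Phi_k|_f^2\le2kV_k\le Cn$. Splitting the following sum at $j=n^{1/3}$ gives
$$\|f-f_k\|_\infty\le\sqrt2\sum_{j\ge k}|\theta_j|\le C\big(n^{-1/6}+n^{-(s-1)/6}\big).$$
This verifies Assumption A.

Finally, (C.1) shows that w.o.p. $d^2_{\widehat mk^*}\le n(b_{\widehat m}+b_{k^*})\le CN$. By Lemma A.1(b), $a(0)=\mathbb E(Y_{\widehat m}-Y_{k^*})\le C\sqrt{N\ell}$. Lemma 2.4(i) now bounds $\Omega$. ∎

*Proof of Lemma 3.5.* We add a wave packet to a nearly flat density. Its size is chosen so that the criterion has two distant, nearly equal minima.

**Step 1: the density.** By smoothing a uniform density, choose a density $p\in C_c^\infty((0,\infty))$ with the following properties. Its maximum $b$ lies in $((1-\varepsilon)B,B)$ and is attained on a whole interval $I$. Furthermore $v_2>(1-\varepsilon)Bv_1$, where
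$$v_1:=\frac{\sqrt2}\pi\int p\,\tau',\qquad v_2:=\frac{\sqrt2}\pi\int p^2\tau'.$$
Put $\sigma^2:=4bv_1+2v_2$, $y:=\varepsilon^{-1/2}$, and
$$\nu:=\lceil N^2\rceil,\quad k_0:=\lceil N^{1/2}\rceil,\quad k_-:=\nu-\lceil N^{5/4}\rceil,\quad k_1:=\nu+\lceil N^{5/4}\rceil .$$
Fix a nonzero $\chi\in C_c^\infty(I)$ and define
$$f:=\Big(1-\int g\Big)p+g,\qquad g:=\alpha\,\frac{\chi\varphi_\nu}{\|\chi\varphi_\nu\|},\qquad n\alpha^2:=\int\Phi_{k_1}p-\sigma y\sqrt N .$$

By (A.5), $n\alpha^2\sim v_1N$. By (A.4), $\|\chi\varphi_\nu\|\asymp\nu^{-1/4}$ and $\|g\|_\infty\le C\alpha$. Applying powers of $\mathcal H$ shows that the coefficients of $p$ and $\chi$ decay faster than any power. In particular $\int g=O(n^{-3})$. So $f=(1+O(\alpha))p$ uniformly, and $f$ is a density bounded by $B$ for large $n$.

For each $i\ge1$, the function $(\mathcal H-2\nu-1)^i(\chi\varphi_\nu)$ is the $i$-fold commutator of $\mathcal H$ with $\chi$, applied to $\varphi_\nu$. This commutator is a differential operator of order at most $i$ with coefficients in $C^\infty_c(I)$. By (A.4), the differential equation and interpolation between $\varphi_\nu$ and $\varphi_\nu''$, the $i$-th derivative of $\varphi_\nu$ is $O(\nu^{i/2-1/4})$ on $I$. Therefore
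$$\sum_j|j-\nu|^{2i}\langle g,\varphi_j\rangle^2\le C_i\,\nu^i\alpha^2 .$$

It follows that $\sum_jj^s\langle g,\varphi_j\rangle^2\le C\nu^s\alpha^2\le C$, so $f\in\mathcal F(s,L_0,B)$ for a fixed $L_0$. It also follows that
$$\sum_{j\notin[0,k_0)\cup[k_-,k_1)}\theta_j^2+\|f_{k_1}-f_{k_0}-g\|^2=O(n^{-3}).\tag{C.2}$$
By Lemma 3.4 we may work in the family $\mathcal K$, which contains $k_0$ and $k_1$.

**Step 2: reduction to two dimensions.** Assign to each $k$ the anchor $\bar k:=k_0$ if $k<k_-$, and $\bar k:=k_1$ otherwise. Since the subspaces are nested,
$$d_{k\bar k}^2=(n-1)\|f_k-f_{\bar k}\|^2+|V_k-V_{\bar k}|.$$
If $k>\bar k$, the first term is $o(1)$ by (C.2). If $k<\bar k$, the second is $O(N^{1/4})$ by (A.4). In both cases $\mathbb E(r_{\bar k}-r_k)\ge d^2_{k\bar k}-CN^{1/4}$. By Lemma A.1(b), w.o.p.,
$$r_{\bar k}-r_k\ge\tfrac12d^2_{k\bar k}-CN^{1/4}.$$
Call $k$ *active* if $r_k\ge\max_lr_l-N^{1/4}$. By Lemma A.1(a) and (b), w.o.p. every active $k$ satisfies
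$$D_{k\bar k}^2+|r_k-r_{\bar k}|+|Y_k-Y_{\bar k}|\le CN^{1/4}.\tag{C.3}$$
The inactive dimensions have total weight at most $M_ne^{-N^{1/4}/T}$.

**Step 3: the two spreads.** Use the notation of Lemma A.1 for the pair $(k_1,k_0)$. By (C.2), and since $p=b$ on the support of $g$, we have $n|u|_f^2\sim bv_1N$.

By (A.5) and the approximation property of the Fejér kernel, $\|K_{k_1}\|^2_{L^2(P^2)}\sim v_2N$. Subtracting $K_{k_0}$ and centring changes this norm by $O(N^{1/8})$. Hence $\|\bar K\|^2_{L^2(P^2)}\sim v_2N$, and
$$q^2_{k_1k_0}\sim(bv_1+v_2)N,\qquad d^2_{k_1k_0}\sim2v_1N.$$
The limiting ratio exceeds $(1-\varepsilon)B$.

By Lemma A.1(a) and (C.3), w.o.p. two active dimensions with different anchors satisfy $Q_{kl}^2\ge(1-\varepsilon)BD_{kl}^2$. Two with the same anchor satisfy $D_{kl}^2\le CN^{1/4}$. This proves the bound for $\mathcal V_T$.

**Step 4: optimism and regret.** We claim that $(U_1,U_2)/\sqrt N$ converges in law to independent centred normal variables with variances $bv_1$ and $2v_2$. Indeed, $c_1U_1+c_2U_2$ is a martingale with increments
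$$c_1\frac{n-1}n\,u(X_i)+\frac{2c_2}n\sum_{j<i}\bar K(X_j,X_i).$$
They are $O(1)$ w.o.p. by (B) and (A.1), so the Lindeberg condition holds. By (T) in $L^2(P)$, their conditional variances sum to $(c_1^2bv_1+2c_2^2v_2)N+o_P(N)$. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) proves the claim.

Next, $\mathbb EU_0^2\le C$ and $V_{k_1}=\int\Phi_{k_1}p+O(\alpha N)$, where $\alpha N=o(1)$. Hence
$$\mathbb E(r_{k_1}-r_{k_0})=-\sigma y\sqrt N+O(N^{1/4}).$$
By (A.3), the vector $(r_{k_1}-r_{k_0},\,Y_{k_1}-Y_{k_0})/\sqrt N$ is bounded in $L^2$ and has a normal limit with mean $(-\sigma y,0)$. The first variance of the limit is $\sigma^2$, and the covariance is $4bv_1+4v_2>\sigma^2$.

By (C.3), the anchor of $\widehat m$ is the one with the larger score, unless $|r_{k_1}-r_{k_0}|\le CN^{1/4}$. That event has probability $o(1)$. Let $G$ be standard normal with density $\phi$. For large $n$,
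$$n\Omega=\mathbb E(Y_{\widehat m}-Y_{k_0})+O(\ell)=\Big(\frac{4bv_1+4v_2}\sigma\,\phi(y)+o(1)\Big)\sqrt N\ge\sigma\phi(y)\sqrt N .$$
Since $\mathbb E(G-y)_+<\phi(y)/y^2$, we also have
$$\mathbb E\big(\max_kr_k-r_{k_0}\big)=\big(\sigma\,\mathbb E(G-y)_++o(1)\big)\sqrt N\le\varepsilon\,n\Omega .$$
Finally $\mathcal R^\circ\le\mathbb E\widehat R_{k_0}$, and therefore
$$\mathcal R_0-\mathcal R^\circ\ge\Omega-\frac1n\,\mathbb E\big(\max_kr_k-r_{k_0}\big)\ge(1-\varepsilon)\Omega.\qquad∎$$
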